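\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\newcommand{\AoA}{\mathrm{AoA}}
\newcommand{\MoM}{\mathrm{MoM}}
\newcommand{\MoA}{\mathrm{MoA}}
\newcommand{\AoM}{\mathrm{AoM}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\begin{document}
\title{Constrained Distributed Facility Location on Trees with Max-Variant Cost: The Power of a Second Facility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Constrained Distributed Facility Location on Trees}
\institute{}
\maketitle

\begin{abstract}
We ask whether strategyproof distributed facility location remains possible when the line is replaced by a tree. Agents with private locations are split into groups. Each group nominates as many candidate locations as there are facilities, and the facilities are built at distinct nominated candidates. An agent pays her distance to the farthest facility. For deterministic mechanisms, the answer depends on the number of facilities. With one facility, the distortion for the Average-of-Average and Average-of-Max costs is unbounded on every tree that is not a path. With two facilities, it is bounded on every finite tree. Over the trees with $\ell\ge3$ leaves, the optimal distortion is then exactly $2\ell+1+\frac{2}{\ell-1}$ for the Average-of-Average cost, $3$ for the Max-of-Max cost, $2+\sqrt5$ for the Max-of-Average cost, and $2\ell-1$ for the Average-of-Max cost. These values are optimal on every star with $\ell$ edges, and they are the same for every larger number of facilities. Our mechanisms compute a set-valued quantile on the tree and build facilities at its two most distant elements.

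\keywords{Mechanism design without money \and Facility location \and Strategyproof \and Distributed \and Distortion \and Trees}
\end{abstract}

\section{Introduction}

In a facility location game, a planner places facilities on the basis of locations that the agents report. The planner looks for a mechanism that is strategyproof, so that no agent gains from a false report, and that comes close to optimizing a social objective \cite{PT}. In the distributed version of the game \cite{FV,FKVZ}, the planner never sees the reports. Every group of agents nominates representative locations, and the final choice has to be made among the nominations. The worst-case loss relative to the optimum is called the distortion.

Xu, Liu and Fang \cite{XLF} introduced a distributed model with two facilities. These must occupy distinct elements of a multiset of candidate locations, and an agent's cost is her distance to the farther one (the max-variant cost). The agents live on a line, and the mechanisms of \cite{XLF} always choose two neighboring candidates. The pair therefore moves much like a single facility, and one may wonder whether the second facility makes anything possible that was impossible with one.

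We show that it does as soon as the network branches. Suppose that three roads meet at a junction and that there is a village at the end of each road. A central planner would use the median, which is the junction. A distributed planner cannot do so, because every village nominates itself. With one facility, this obstacle rules out bounded distortion for the average cost. With two facilities there is a way around it. On a tree, the largest distance from any point to a set is attained at one of the two ends of a diameter of that set. Under the max-variant cost, two facilities can thus stand for arbitrarily many nominations, and the planner need not decide between them.

\subsection{Our Results}

We study the model of \cite{XLF} on a finite tree with $q$ facilities. All mechanisms are deterministic. For $q\ge2$ we introduce the Tree-Quantile mechanisms, prove that they are strategyproof, and bound their distortion in terms of the number $\ell$ of leaves. We also prove lower bounds for all strategyproof distributed mechanisms in terms of the maximum degree $\Delta$. Table~\ref{tab} lists the bounds.

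\begin{table}\centering
\caption{Distortion of deterministic strategyproof distributed mechanisms for $q\ge2$ facilities, on any tree with $\ell\ge3$ leaves and maximum degree $\Delta$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Social objective & Upper bound & Lower bound\\
\hline
Average-of-Average cost & $2\ell+1+\frac{2}{\ell-1}$ & $2\Delta+1+\frac{2}{\Delta-1}$\\
Max-of-Max cost & $3$ & $3$\\
Max-of-Average cost & $2+\sqrt5$ & $2+\sqrt5$\\
Average-of-Max cost & $2\ell-1$ & $2\Delta-1$\\
\hline
\end{tabular}
\end{table}

The two middle rows are tight on each such tree. The other two are tight on each star, where $\Delta=\ell$, and hence over the class of trees with $\ell$ leaves. For the three roads above, the four values are $8$, $3$, $2+\sqrt5$ and $5$.

For $q=1$, in contrast, the distortion for the Average-of-Average and Average-of-Max costs is infinite on every tree that is not a path (Theorem~\ref{thm:one}). For these two objectives and these trees, bounded distortion is therefore achievable if and only if there are at least two facilities.

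\subsection{Related work}

\textbf{Distributed facility location.}
Distributed distortion goes back to Filos-Ratsikas, Micha and Voudouris \cite{FMV}, and the four objectives to Anshelevich et al.\ \cite{AFV}. For one facility on a line and the social cost, Filos-Ratsikas and Voudouris \cite{FV} proved that the best strategyproof distortion is $7$ with candidate locations and $3$ without. The other objectives were settled in the latter setting in \cite{FKVZ}, by mechanisms that compose two order statistics. The constant $2+\sqrt5$ also arises in distributed voting on a line \cite{AFV,V}.

The closest work is \cite{XLF} and its extended version by Xu, Liu, Fang and Voudouris \cite{XLFV}, both for two facilities on a line. In the order of Table~\ref{tab}, the latter gives the upper bounds $7$, $3$, $2+\sqrt5$, $2+\sqrt5$ and the lower bounds $3$, $3$, $\frac{3+\sqrt{17}}2$, $3$. Our mechanisms extend the idea of their Quantile mechanisms. Deligkas et al.\ \cite{DKV} treat a distributed model in which facilities must be built at reported locations. We know of no earlier bounds for strategyproof distributed location on trees.

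\textbf{Location beyond the line.}
Schummer and Vohra \cite{SV} extended Moulin's generalized medians \cite{M} to trees. Such rules can be described as separate votes on the edges, with quotas that are consistent enough to single out one point; see Nehring and Puppe \cite{NP}. Our first step is a rule of this kind. Our second step drops the consistency and returns a set. Agents with max-variant cost judge a set by its worst element, like the pessimists of Duggan and Schwartz \cite{DS}. The property of diameters that we use is classical, and has been applied to obnoxious facilities on trees, for example in \cite{TOY}. For general metric spaces, Kanellopoulos and Voudouris \cite{KV} obtained a tight deterministic ratio of $2n-1$ for the social cost in a centralized model with $n$ agents, approval preferences and sum-variant cost.

\section{Preliminaries}

Let $T$ be a finite tree with positive edge lengths, $\ell\ge2$ leaves and maximum degree $\Delta$. We regard $T$ as a continuous space that includes the interior points of its edges, and write $\delta$ for its path metric. Each agent $i$ of a finite set $N$ has a private location $x_i\in T$. The agents are partitioned into $k\ge1$ nonempty groups $N_d$, $d\in D$, of sizes $n_d$.

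There are $q$ facilities and a finite multiset $A$ of at least $q$ candidate locations in $T$. Copies of a point count as different candidates. A \emph{solution} $\bw$ assigns the facilities to $q$ different candidates. Costs do not depend on the order, so we identify $\bw$ with a $q$-element subset of $A$. The \emph{individual cost} of an agent at $x$ is
\[
c(x,\bw)=\max_{w\in\bw}\delta(x,w).
\]

\noindent\textbf{Distributed Mechanism.} A distributed mechanism $M$ knows $T$ and $A$, and processes an instance $I=(N,\mathbf x,D,A)$ as follows.
\begin{itemize}
\item[$\bullet$] Step 1. Each group receives $q$ different candidates as its \emph{representatives}. They are a function of the locations reported in that group, and the same function is used for all groups in all instances.
\item[$\bullet$] Step 2. From the representatives alone, $M$ computes a solution $M(I)$. Every element of $M(I)$ must be a representative of some group.
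\end{itemize}
For $q=2$ these are the requirements of \cite{XLF}. Note that if there is only one group, then the output is its set of representatives.

\smallskip
\noindent\textbf{Social Objectives.} The Average-of-Average, Max-of-Max, Max-of-Average and Average-of-Max costs are
\begin{align*}
\AoA(\bw)&=\frac1k\sum_{d\in D}\frac1{n_d}\sum_{i\in N_d}c(x_i,\bw), &
\MoM(\bw)&=\max_{d\in D}\max_{i\in N_d}c(x_i,\bw),\\
\MoA(\bw)&=\max_{d\in D}\frac1{n_d}\sum_{i\in N_d}c(x_i,\bw), &
\AoM(\bw)&=\frac1k\sum_{d\in D}\max_{i\in N_d}c(x_i,\bw).
\end{align*}
The \emph{weight} of an agent of $N_d$ is $1/(kn_d)$, her coefficient in $\AoA$.

\smallskip
\noindent\textbf{Strategyproofness and Distortion.} A mechanism is \emph{strategyproof} if, whatever the others report, no agent can lower her cost by reporting a point other than her location. For a given objective, the \emph{distortion} $\dist(M)$ is the supremum, over all instances on $T$, of the objective value of $M(I)$ divided by the least objective value of a solution. We read $0/0$ as $1$.

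\smallskip
\noindent\textbf{Cells.} Fix an order on $A$. Write $a\succ_x b$ if $\delta(x,a)<\delta(x,b)$, or if the distances are equal and $a$ comes first. Let $\pi(x)$ consist of the $q$ best candidates under $\succ_x$. A \emph{cell} is a maximal set $C\subseteq T$ on which $\pi$ is constant, and $\pi(C)$ denotes that constant value.

\begin{lemma}\label{lem:geo}
\begin{enumerate}
\item[(a)] For different $a,b\in A$, each of the sets $\{x:\delta(x,a)<\delta(x,b)\}$ and $\{x:a\succ_x b\}$ is connected or empty. Every cell is connected.
\item[(b)] If $y$ lies on the path from $x$ to $z$, then $c(x,\pi(y))\le c(x,\pi(z))$.
\item[(c)] If $w_1,w_2$ are two elements of $U\subseteq A$ at maximum distance, then
$\max_{a\in U}\delta(x,a)=\max\{\delta(x,w_1),\delta(x,w_2)\}$ for all $x\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $a$ and $b$ are copies of one point, each set is empty or equal to $T$. Otherwise, delete the midpoint of the path from $a$ to $b$. The points strictly closer to $a$ form the component that contains $a$, and likewise for $b$. The set $\{x:a\succ_x b\}$ is the first component or the complement of the second, so it is connected. A cell is an intersection of such sets, and nonempty intersections of connected subsets of a tree are connected.

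(b) Let $a\in\pi(y)$. If $a\in\pi(z)$, then $\delta(x,a)\le c(x,\pi(z))$. Otherwise take $b\in\pi(z)\setminus\pi(y)$, so that $a\succ_y b$ and $b\succ_z a$. By (a), $b\succ_x a$ would imply $b\succ_y a$. Hence $a\succ_x b$, and $\delta(x,a)\le\delta(x,b)\le c(x,\pi(z))$.

(c) For $a\in U$, the four-point inequality of tree metrics gives
\[
\delta(x,a)+\delta(w_1,w_2)\le\max\{\delta(x,w_1)+\delta(a,w_2),\ \delta(x,w_2)+\delta(a,w_1)\}.
\]
Both $\delta(a,w_1)$ and $\delta(a,w_2)$ are at most $\delta(w_1,w_2)$, and the claim follows.\qed
\end{proof}

The cells partition $T$ into finitely many connected sets. Contracting each of them gives a tree, the \emph{cell tree}. An edge of the cell tree splits $T$ into two connected sets, its \emph{sides}. For a cell $C$, the far sides of the edges at $C$ are the components of $T\setminus C$. We call them the \emph{branches} of $C$.

Let $\lambda(B)$ be the fraction of the leaves of $T$ that lie in $B$. A connected set containing all leaves is $T$ itself, so every side $B$ satisfies $\frac1\ell\le\lambda(B)\le1-\frac1\ell$. We root the cell tree at a cell all of whose branches have $\lambda\le\frac12$. To find one, direct every edge to a side with $\lambda\ge\frac12$ and take a cell without outgoing edges. Let $B_C$ be the union of $C$ and its descendants, and put $\lambda_C=\lambda(B_C)$. Then
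\begin{equation}\label{eq:lambda}
\tfrac1\ell\le\lambda_C\le\tfrac12\qquad\text{for every non-root cell } C.
\end{equation}
All of this depends only on $T$, $A$ and $q$.

Our mechanisms are defined for $q\ge2$ and have two parameters. The first assigns a number $\alpha_C\in[\frac12,1]$ to each non-root cell, with $\alpha_C\le\alpha_{C'}$ whenever $C'$ is a descendant of $C$. The second is either $\beta_C=\lambda_C$ for all cells or $\beta_C=0$ for all cells. We abbreviate these choices as $\beta=\lambda$ and $\beta=0$.

\medskip
\noindent\textbf{$\bm{(\alpha,\beta)}$-Tree-Quantile Mechanism}
\begin{itemize}
\item[$\bullet$] Step 1. Group $d$ \emph{reaches} a non-root cell $C$ if $B_C$ contains all of its agents or more than $\alpha_Cn_d$ of them. Every group reaches the root. Let $C_d$ be the deepest cell that $d$ reaches. The representatives of $d$ are $\pi(C_d)$.
\item[$\bullet$] Step 2. Let $k_C$ be the number of groups with $C_d\subseteq B_C$. Direct the edge between a non-root cell $C$ and its parent toward $C$ if $k_C\ge\max\{1,\beta_Ck\}$, and toward the parent otherwise. A \emph{sink} is a cell without outgoing edges. Let $U$ be the union of the sets $\pi(C)$ over all sinks $C$. Output two elements of $U$ at maximum distance and $q-2$ further elements of $U$, making all choices by a fixed rule.
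\end{itemize}

\begin{remark}\label{rem:path}
A group that reaches a non-root cell also reaches its parent. It cannot reach two cells with disjoint sets $B_C$, since each would hold a strict majority of the group. The cells that it reaches thus form a path from the root. So $C_d$ is well defined, and $k_C$ is the number of groups that reach $C$. Step 2 can recover $C_d$ from $\pi(C_d)$. A sink exists because the cell tree is finite and has no cycle.
\end{remark}

With $\beta=\lambda$, a subtree wins its edge when its share of the groups is at least its share of the leaves. Several disjoint subtrees may win at once. In return, the arrows never end at a cell that no group has chosen.

\begin{theorem}\label{thm:sp}
For $q\ge2$, the $(\alpha,\beta)$-Tree-Quantile mechanism is a strategyproof distributed mechanism.
\end{theorem}

\begin{proof}
We first show that every sink $C$ equals some $C_d$, so that the output consists of representatives. We have $k_C\ge\max\{1,\beta_Ck\}$, also when $C$ is the root. Every child $C'$ of $C$ has $k_{C'}=0$ or $k_{C'}<\beta_{C'}k$. If no $C_d$ equals $C$, then some $k_{C'}$ is positive, and summing over the children gives
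\[
k_C=\sum_{C'}k_{C'}<\sum_{C'}\beta_{C'}k\le\beta_Ck,
\]
a contradiction.

We turn to strategyproofness. By Lemma~\ref{lem:geo}(c), an agent at $x$ pays the maximum of $c(x,\pi(C))$ over the sinks $C$. By Remark~\ref{rem:path}, the direction of an edge depends only on which agents report on each of its sides. Moving a report to the side that the edge points to does not reverse it. Hence an edge that points away from $x$ when the agent is truthful still does so after any misreport of hers.

Fix a misreport, and let $C$ be a sink under the truthful report. We claim that there is a sink $C'$ after the misreport such that the path from $x$ to any point of $C'$ meets $C$. If $x\in C$, any sink will do. Otherwise, consider the edge between $C$ and the branch containing $x$. It points to $C$ before the misreport, and hence also after it. Following the arrows from $C$ therefore leads to a sink $C'$ outside that branch, which proves the claim. By Lemma~\ref{lem:geo}(b), $c(x,\pi(C))\le c(x,\pi(C'))$. As $C$ was arbitrary, her cost has not decreased.\qed
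\end{proof}

\noindent\textbf{Tools for the Upper Bounds.} Fix an instance, the output $\bw$ of a Tree-Quantile mechanism, and any solution $\bo$.

\begin{lemma}\label{lem:sink}
For each sink $C$ there are a number $r\ge0$ and a set $S$, equal to $T$ or to the complement of a branch of $C$, such that
\begin{enumerate}
\item[(a)] $c(x,\pi(C))\le c(x,\bo)+r$ for all $x\in T$;
\item[(b)] $c(x,\pi(C))\le c(x,\bo)$ and $r\le2c(x,\bo)$ for all $x\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\pi(C)=\bo$, take $r=0$ and $S=T$. Otherwise choose $b\in\bo\setminus\pi(C)$ and put $r=c(b,\pi(C))$. Part (a) is the triangle inequality. Let $S=T$ if $b$ lies in $C$, and otherwise let $S$ be the complement of the branch containing $b$.

Take $a\in\pi(C)$. The set $\{x:\delta(x,b)<\delta(x,a)\}$ is disjoint from $C$. If it is nonempty, then it is connected and contains $b$. It is therefore disjoint from $S$. For $x\in S$ we obtain $\delta(x,a)\le\delta(x,b)\le c(x,\bo)$, and hence also $\delta(a,b)\le2c(x,\bo)$. Maximizing over $a$ gives (b).\qed
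\end{proof}

Fix one pair $(r,S)$ for every sink. If $S\ne T$, then $S$ is the side that some edge points to. By the definition of the mechanism, there is then a non-root cell $C$ for which one of the following holds.
\begin{itemize}
\item[$\bullet$] $S=B_C$ is a \emph{lower side}. At least $\max\{1,\beta_Ck\}$ groups each have a fraction of at least $\alpha_C$ of their agents in $S$.
\item[$\bullet$] $S=T\setminus B_C$ is an \emph{upper side}. At least $(1-\beta_C)k>0$ groups do not reach $C$. Each of them has at least one agent, and a fraction of at least $1-\alpha_C$ of its agents, in $S$.
\end{itemize}

The two most distant elements chosen in Step 2 belong to $\pi(K_1)$ and $\pi(K_2)$ for some sinks $K_1,K_2$, possibly equal. Let $(r_1,S_1)$ and $(r_2,S_2)$ be their pairs, numbered so that $r_1\ge r_2$. By Lemma~\ref{lem:geo}(c), $c(x,\bw)=\max_{t=1,2}c(x,\pi(K_t))$. Applying Lemma~\ref{lem:sink} according to which of $S_1,S_2$ contain $x$, we get
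\begin{align}
c(x,\bw)-c(x,\bo)&\le(r_1-r_2)\,\ind{x\notin S_1}+r_2\,\ind{x\notin S_1\cap S_2},\label{eq:excess}\\
2c(x,\bo)&\ge(r_1-r_2)\,\ind{x\in S_1}+r_2\,\ind{x\in S_1\cup S_2}.\label{eq:opt}
\end{align}
The next lemma shows that two sinks give the same guarantee as one.

\begin{lemma}\label{lem:avg}
Let $0<\rho\le\frac12$.
\begin{enumerate}
\item[(a)] If two events $E_1,E_2$ each have probability at least $\rho$ under a distribution $\mu$, then $1-\mu(E_1\cap E_2)\le\frac{1-\rho}{\rho}\,\mu(E_1\cup E_2)$.
\item[(b)] If a distribution $\mu$ on the agents' locations has $\mu(S_1),\mu(S_2)\ge\rho$, then
$\mathbb E_\mu\, c(x,\bw)\le\bigl(\frac2\rho-1\bigr)\,\mathbb E_\mu\, c(x,\bo)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\rho\le\frac12$ and $\mu(E_1\cap E_2)\le\mu(E_1\cup E_2)$, we have
\[
\rho\,\mu(E_1\cap E_2)+(1-\rho)\,\mu(E_1\cup E_2)\ge\frac{\mu(E_1)+\mu(E_2)}2\ge\rho,
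\]
which rearranges to (a). For (b), take expectations in \eqref{eq:excess} and \eqref{eq:opt}, and apply (a) to the pairs $(S_1,S_1)$ and $(S_1,S_2)$. This yields
$\mathbb E_\mu[c(x,\bw)-c(x,\bo)]\le\frac{2(1-\rho)}{\rho}\,\mathbb E_\mu\, c(x,\bo)$.\qed
\end{proof}

\noindent\textbf{Tools for the Lower Bounds.} Let $q\ge1$ and $\Delta\ge2$, and let $M$ be any strategyproof distributed mechanism on $T$. Call $Y\subseteq A$ a \emph{ball} of $x$ if every element of $Y$ is strictly closer to $x$ than every element of $A\setminus Y$.

\begin{lemma}\label{lem:move}
If the output of $M$ is contained in $Y$, then it remains so when any agents are moved to points of which $Y$ is a ball.
\end{lemma}

\begin{proof}
Move the agents one at a time. If the output ceased to be contained in $Y$, the agent just moved would gain by reporting her previous location.\qed
\end{proof}

All our lower bounds use one family of candidate sets, with an integer parameter $h\ge1$ and a real parameter $0<\theta<\frac16$. Let $s_0$ be a vertex of degree $\Delta$, and call its edges \emph{legs} $1,\dots,\Delta$. Put $g_t=\theta^{1-t}$. On leg $j$, mark \emph{sites} $s_1^j,\dots,s_h^j$ in order of increasing distance from $s_0^j:=s_0$, with $\delta(s_{t-1}^j,s_t^j)=g_t$. The unit of length is chosen small enough for all sites to fit inside the legs.

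Within distance $\theta$ of each site $s_t^j$, place a set $X_t^j$ of $q$ candidates at different points. There is a single such set $X_0=X_0^j$ at $s_0$, and there are no other candidates. Let $u_t^j$ and $v_t^j$ be the two points at distance $2\theta$ from the midpoint of $s_{t-1}^j$ and $s_t^j$, where $u_t^j$ is the one nearer to $s_0$. We omit $j$ when only one leg is involved.

This midpoint is at distance $g_t/2$ from $s_{t-1}$ and $s_t$, and at least $g_t/2+1$ from every other site. Since $\theta<\frac16$, we have the following balls:
\begin{itemize}
\item[$\bullet$] $X_{t-1}$ is a ball of $s_{t-1}$ and of $u_t$;
\item[$\bullet$] $X_t$ is a ball of $s_t$ and of $v_t$;
\item[$\bullet$] $X_{t-1}\cup X_t$ is a ball of $u_t$ and of $v_t$.
\end{itemize}
Every use of Lemma~\ref{lem:move} below refers to one of them.

\begin{lemma}\label{lem:force}
Suppose that $\dist(M)<\frac2\rho-1$ for one of the objectives, where $0<\rho<1$. If $\theta$ is small enough, the following hold for $1\le t\le h$ in every instance in which that objective coincides with $\AoA$.
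\begin{enumerate}
\item[(a)] If agents of total weight at most $\rho$ are at $u_t$ and all others are at $s_t$, then the output is $X_t$.
\item[(b)] If agents of total weight at most $\rho$ are at $v_1$ and all others are at $s_0$, then the output is $X_0$.
\item[(c)] If $t\ge2$, agents of total weight at most $\rho$ are at $v_t$, and all others are at $s_{t-1}$ or $u_{t-1}$, then the output is disjoint from $X_t$.
\end{enumerate}
In particular, a one-agent group is represented by $X_0$ if its agent is at $u_1^j$, and by $X_1^j$ if she is at $v_1^j$.
\end{lemma}

\begin{proof}
Put $t=1$ in case (b). In each case, a solution that violates the conclusion costs the first set of agents at least $g_t/2-3\theta$ each, and the others at least $g_t-\theta$ each. As $g_t\ge1$, its value is at least $g_t(1-\rho/2-3\theta)$.

Compare it with $X_t$ in case (a), and with $X_{t-1}$ in cases (b) and (c). This solution costs the first set of agents at most $g_t/2+3\theta$ each, and the others at most $\theta g_t/2+3\theta$ each. Its value is thus at most $g_t(\rho/2+4\theta)$. The ratio of the two bounds tends to $\frac2\rho-1$ as $\theta\to0$, so it exceeds $\dist(M)$ for small $\theta$.

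All objectives coincide when there is one agent. By (b) and (a), a lone agent obtains $X_0$ at $s_0$ and $X_1^j$ at $s_1^j$. Lemma~\ref{lem:move} now gives the last statement.\qed
\end{proof}

The final lemma says that if no leg can draw a facility away from the center by itself, then the legs cannot do so together.

\begin{lemma}\label{lem:merge}
Let every agent of $I$ be at one of $s_0,v_1^1,\dots,v_1^\Delta$. Suppose that, for each $j$, the output is $X_0$ after all agents not at $v_1^j$ are moved to $s_0$. Then $M(I)=X_0$.
\end{lemma}

\begin{proof}
For a set $P$ of agents who are not at $s_0$, let $I_P$ arise from $I$ by moving everyone outside $P$ to $s_0$. We prove $M(I_P)=X_0$ by induction on $|P|$. If $P$ is empty or lies on one leg, this follows from the hypothesis and Lemma~\ref{lem:move}.

Otherwise, take $i,i'\in P$ on different legs $j,j'$. The instance $I_P$ arises from $I_{P\setminus\{i\}}$ by moving $i$ to $v_1^j$. By induction and Lemma~\ref{lem:move}, $M(I_P)\subseteq X_0\cup X_1^j$. Using $i'$ instead gives $M(I_P)\subseteq X_0\cup X_1^{j'}$. Hence $M(I_P)=X_0$.\qed
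\end{proof}

In Sections~\ref{sec:aoa}--\ref{sec:aom} we assume $q\ge2$. The lower bounds there assume $\Delta\ge2$.

\section{Average-of-Average cost}\label{sec:aoa}

For this objective we take $\alpha_C=1-\lambda_C$ and $\beta_C=\lambda_C$. A subtree with few leaves needs few groups in Step 2, and this is offset by a large majority requirement in Step 1.

\begin{theorem}\label{thm:aoa-up}
For the Average-of-Average cost, the $(1-\lambda,\lambda)$-Tree-Quantile mechanism has distortion at most $2\ell+1+\frac2{\ell-1}$.
\end{theorem}

\begin{proof}
Let $\mu$ be the distribution given by the weights of the agents, and let $t\in\{1,2\}$. If $S_t=B_C$ is a lower side, then at least $\lambda_Ck$ groups have a fraction of at least $1-\lambda_C$ in $S_t$. If $S_t=T\setminus B_C$ is an upper side, then at least $(1-\lambda_C)k$ groups have a fraction of at least $\lambda_C$ in $S_t$. In both cases \eqref{eq:lambda} gives
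\[
\mu(S_t)\ge\lambda_C(1-\lambda_C)\ge\frac{\ell-1}{\ell^2}.
\]
If $S_t=T$, then $\mu(S_t)=1$. By Lemma~\ref{lem:avg}(b), the distortion is at most $\frac{2\ell^2}{\ell-1}-1=2\ell+1+\frac2{\ell-1}$.\qed
\end{proof}

A general mechanism may let a divided group split its representatives between two sites. The lower bound has to exclude this, and it does so by an induction that runs along each leg toward the center.

\begin{theorem}\label{thm:aoa-low}
For the Average-of-Average cost, every strategyproof distributed mechanism has distortion at least $2\Delta+1+\frac2{\Delta-1}$.
\end{theorem}

\begin{proof}
Put $\rho_0=\frac1\Delta(1-\frac1\Delta)$, so that the claimed bound is $\frac2{\rho_0}-1$. Suppose that $M$ does better. Choose an integer $L\ge1$ so large that $\nu=\Delta L$ and $\rho=\rho_0+\frac1\nu$ satisfy $\dist(M)<\frac2\rho-1$. Take $h=L+1$, and take $\theta$ as in Lemma~\ref{lem:force}. All groups below have $\nu$ agents.

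For $1\le t\le h$ let $\tau_t=(h-t)/\nu$. Then $\tau_h=0$ and $\tau_t\le\tau_1=\frac1\Delta\le\frac12$. Consequently, for $t<h$,
\begin{equation}\label{eq:tau}
\tau_t(1-\tau_t)\le\rho_0\qquad\text{and}\qquad\tau_t(1-\tau_{t+1})\le\rho_0+\tfrac1\nu=\rho.
\end{equation}
Fix a leg. Let $G_t$ be the group with $\tau_t\nu$ agents at $u_t$ and the rest at $s_t$. Let $H_t$ be the group with $\tau_t\nu$ agents at $u_t$ and the rest at $v_t$.

We show by downward induction on $t$ that $G_t$ and $H_t$ are represented by $X_t$. It suffices to treat $G_t$, since Lemma~\ref{lem:move} in the one-group instance then covers $H_t$. For $t=h$, apply Lemma~\ref{lem:force}(a) to $G_h$ alone. For $t<h$, consider three instances with $\nu$ groups.

\textbf{Instance $I_1$}: There are $(1-\tau_t)\nu$ copies of $G_t$, and $\tau_t\nu$ \emph{extra} groups located entirely at $s_t$. The weight at $u_t$ is $(1-\tau_t)\tau_t\le\rho$. By Lemma~\ref{lem:force}(a), $M(I_1)=X_t$.

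\textbf{Instance $I_2$}: In each extra group, move $(1-\tau_{t+1})\nu$ agents to $v_{t+1}$. By Lemma~\ref{lem:move}, $M(I_2)\subseteq X_t\cup X_{t+1}$. The weight at $v_{t+1}$ is at most $\rho$ by \eqref{eq:tau}, and everyone else is at $s_t$ or $u_t$. Lemma~\ref{lem:force}(c) excludes $X_{t+1}$, so $M(I_2)=X_t$.

\textbf{Instance $I_3$}: Move the remaining agents of the extra groups to $u_{t+1}$. By Lemma~\ref{lem:move}, $M(I_3)=X_t$. The extra groups are now copies of $H_{t+1}$, so they are represented by $X_{t+1}$. Each of the $q$ elements of $X_t$ must therefore represent a copy of $G_t$. All these copies have the same $q$ representatives. Hence $G_t$ is represented by $X_t$, which completes the induction.

It remains to combine the legs.

\textbf{Instance $I_4$}: There are $\Delta$ groups. Group $j$ has $L$ agents at $s_0$ and $\nu-L$ agents at $v_1^j$. The weight at each $v_1^j$ is $\rho_0$. By Lemmas~\ref{lem:force}(b) and~\ref{lem:merge}, $M(I_4)=X_0$.

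\textbf{Instance $I_5$}: For each $j$, move the $L$ agents of group $j$ from $s_0$ to $u_1^j$. By Lemma~\ref{lem:move}, $M(I_5)=X_0$. However, group $j$ is now the group $H_1$ of leg $j$, and is represented by $X_1^j$. No element of $X_0$ is a representative, a contradiction.\qed
\end{proof}

\begin{remark}
The growth with the number of leaves comes from the division into groups. When $k=1$, Lemma~\ref{lem:avg}(b) with $\rho=\frac12$ shows that the $(\frac12,0)$-Tree-Quantile mechanism is within a factor $3$ of the optimal average cost on every tree.
\end{remark}

\section{Max-of-Max cost}

For this objective, neither the parameters nor the shape of the tree affect the bound.

\begin{theorem}
For the Max-of-Max cost, every Tree-Quantile mechanism has distortion at most $3$.
\end{theorem}

\begin{proof}
Whether $S_1$ is $T$, a lower side or an upper side, it contains an agent. By \eqref{eq:opt}, $r_1\le2\,\MoM(\bo)$. By \eqref{eq:excess}, $\MoM(\bw)\le\MoM(\bo)+r_1\le3\,\MoM(\bo)$.\qed
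\end{proof}

For $q=2$, the matching lower bound follows from the one for the line in \cite{XLF}. We include a short proof that covers every $q$.

\begin{theorem}
For the Max-of-Max cost, every strategyproof distributed mechanism has distortion at least $3$.
\end{theorem}

\begin{proof}
We may assume that the distortion is finite, so that Lemma~\ref{lem:force} applies for some $\rho$. Take $h=1$ and two one-agent groups at $v_1^1$ and $v_1^2$. They are represented by $X_1^1$ and $X_1^2$, so one of the agents pays at least $\frac32-3\theta$. Under $X_0$, both pay at most $\frac12+3\theta$. Let $\theta\to0$.\qed
\end{proof}

\section{Max-of-Average cost}

Let $\gamma=\frac{\sqrt5-1}2$, so that
\[
1+\frac2\gamma=\frac2{1-\gamma}-1=2+\sqrt5.
\]
This is the threshold used on the line in \cite{XLF}. We combine it with $\beta=0$, under which a single group can draw a facility away from the root. The resulting bound does not depend on the number of leaves.

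\begin{theorem}
For the Max-of-Average cost, the $(\gamma,0)$-Tree-Quantile mechanism has distortion at most $2+\sqrt5$.
\end{theorem}

\begin{proof}
\textbf{Case 1:} Some group has a fraction of at least $\gamma$ of its agents in $S_1$. By \eqref{eq:opt}, $\MoA(\bo)\ge\gamma r_1/2$. By \eqref{eq:excess},
\[
\MoA(\bw)\le\MoA(\bo)+r_1\le\Bigl(1+\frac2\gamma\Bigr)\MoA(\bo).
\]

\noindent\textbf{Case 2:} There is no such group. Then $S_1$ is an upper side, so $S_1=T\setminus B_C$ for a child $C$ of $K_1$. We claim that $K_1$ is the only sink.

Since $\beta=0$, every sink is reached by some group, and none of its children is reached. Thus no sink is a descendant of another. A second sink $K$ would be a non-root cell with $B_K\cap B_{K_1}=\emptyset$, and hence with $B_K\subseteq S_1$. A group that reaches $K$ would then put us in Case 1. This proves the claim.

It follows that $S_2=S_1$. As $S_1$ is an upper side and $\beta=0$, every group has a fraction of at least $1-\gamma$ in it. Apply Lemma~\ref{lem:avg}(b) with $\rho=1-\gamma<\frac12$ to the uniform distribution on each group. We obtain $\MoA(\bw)\le(\frac2{1-\gamma}-1)\,\MoA(\bo)$.\qed
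\end{proof}

The lower bound refines the two-group instance of \cite{XLF}. The additional step is to use strategyproofness in the two-group instance itself.

\begin{theorem}\label{thm:moa-low}
For the Max-of-Average cost, every strategyproof distributed mechanism has distortion at least $2+\sqrt5$.
\end{theorem}

\begin{proof}
Suppose that $\dist(M)<2+\sqrt5$. Choose a rational $\rho\in(0,1-\gamma)$ so close to $1-\gamma$ that $\dist(M)<1+\frac2{1-\rho}$. We also have $\dist(M)<\frac2\rho-1$. Take $h=1$ and a small $\theta$. Lemma~\ref{lem:force} applies to all one-group instances.

\textbf{Instance $I_1$}: There are two groups. Group $j\in\{1,2\}$ has a fraction $\rho$ of its agents at $u_1^j$ and the rest at $v_1^j$. If the rest were at $s_1^j$, the group would be represented by $X_1^j$, by Lemma~\ref{lem:force}(a). By Lemma~\ref{lem:move} in the one-group instance, the same holds for group $j$ itself. Hence $M(I_1)\ne X_0$.

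\textbf{Instance $I_2$}: Move the agents at $u_1^1$ and $u_1^2$ to $s_0$. If $M(I_2)=X_0$, then moving them back would give $M(I_1)=X_0$ by Lemma~\ref{lem:move}. So $M(I_2)$ meets $X_1^{j'}$ for some leg $j'$. A group $j\ne j'$ then has average cost at least
\[
\rho+\tfrac32(1-\rho)-3\theta=1+\tfrac{1-\rho}2-3\theta.
\]
On the other hand, $\MoA(X_0)\le\frac{1-\rho}2+3\theta$. Letting $\theta\to0$ gives $\dist(M)\ge1+\frac2{1-\rho}$, a contradiction.\qed
\end{proof}

\begin{remark}
Theorems~\ref{thm:aoa-low} and~\ref{thm:moa-low} allow $\Delta=2$. In that case they match the upper bounds $7$ and $2+\sqrt5$ known for two facilities on the line \cite{XLFV}.
\end{remark}

\section{Average-of-Max cost}\label{sec:aom}

Here we take $\alpha_C=1$, so that a group is assigned the lowest common ancestor of the cells of its agents.

\begin{theorem}
Let $\ell\ge3$. For the Average-of-Max cost, the $(1,\lambda)$-Tree-Quantile mechanism has distortion at most $2\ell-1$.
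\end{theorem}

\begin{proof}
Let $\mu$ be the uniform distribution on the groups. For $t\in\{1,2\}$, let $E_t$ consist of the groups that lie entirely in $S_t$, and let $F_t\supseteq E_t$ consist of the groups with at least one agent in $S_t$. Taking maxima within each group in \eqref{eq:excess} and \eqref{eq:opt}, and then averaging, we get
\begin{align*}
\AoM(\bw)-\AoM(\bo)&\le(r_1-r_2)\bigl(1-\mu(E_1)\bigr)+r_2\bigl(1-\mu(E_1\cap E_2)\bigr),\\
2\,\AoM(\bo)&\ge(r_1-r_2)\,\mu(F_1)+r_2\,\mu(F_1\cup F_2).
\end{align*}
We claim that, for $t=1$ and for $t=2$,
\begin{equation}\label{eq:aom}
1-\mu(E_1\cap E_t)\le(\ell-1)\,\mu(F_1\cup F_t).
\end{equation}

\noindent\textbf{Case 1:} At least one of $S_1,S_t$ is an upper side. By \eqref{eq:lambda}, at least half of the groups have an agent in that side. The right-hand side of \eqref{eq:aom} is then at least $\frac{\ell-1}2\ge1$.

\noindent\textbf{Case 2:} Each of $S_1,S_t$ is $T$ or a lower side. Since $\alpha_C=1$ and $\beta_C\ge\frac1\ell$, we have $\mu(E_1),\mu(E_t)\ge\frac1\ell$. Lemma~\ref{lem:avg}(a) with $\rho=\frac1\ell$ gives \eqref{eq:aom}.

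Substituting \eqref{eq:aom} yields $\AoM(\bw)-\AoM(\bo)\le2(\ell-1)\,\AoM(\bo)$.\qed
\end{proof}

\begin{theorem}
For the Average-of-Max cost, every strategyproof distributed mechanism has distortion at least $2\Delta-1$.
\end{theorem}

\begin{proof}
Suppose that $\dist(M)<2\Delta-1$, and take $h=1$. When every group has one agent, $\AoM$ coincides with $\AoA$, so Lemma~\ref{lem:force} applies with $\rho=\frac1\Delta$ for small $\theta$. Consider $\Delta$ one-agent groups at $v_1^1,\dots,v_1^\Delta$. By Lemmas~\ref{lem:force}(b) and~\ref{lem:merge}, the output is $X_0$. But the groups are represented by $X_1^1,\dots,X_1^\Delta$, a contradiction.\qed
\end{proof}

\section{A Single Facility}

Finally, we show that the second facility is needed for the two objectives that average over the groups.

\begin{theorem}\label{thm:one}
Let $q=1$, and let $T$ be a tree that is not a path. For the Average-of-Average cost and for the Average-of-Max cost, every strategyproof distributed mechanism has infinite distortion.
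\end{theorem}

\begin{proof}
We have $\Delta\ge3$. Suppose that $\dist(M)<2k-1$ for some integer $k\ge2$. Take $h=1$, and take $\theta$ as in Lemma~\ref{lem:force} with $\rho=\frac1k$. We consider instances with $k$ one-agent groups, on which the two objectives coincide.

Call $P\subseteq N$ \emph{$j$-decisive} if the output differs from $X_0$ when $P$ is at $v_1^j$ and everyone else is at $s_0$. By Lemma~\ref{lem:force}, for every $j$ the set $N$ is $j$-decisive, and no set of at most one agent is. Let $P$ be a minimal $1$-decisive set, let $i\in P$, and put $R=N\setminus P$.

\textbf{Instance $I_1$}: Place $P\setminus\{i\}$ at $v_1^1$, the set $R$ at $v_1^2$, and $i$ at $v_1^3$. No group is represented by $X_0$, so $M(I_1)\ne X_0$. The set $P\setminus\{i\}$ is not $1$-decisive and $\{i\}$ is not $3$-decisive. By Lemma~\ref{lem:merge}, $R$ must be $2$-decisive.

\textbf{Instance $I_2$}: Place $P$ at $v_1^1$ and $R$ at $v_1^2$. Since $q=1$, the output is either $X_1^1$ or $X_1^2$. From here on we use only that $P$ is $1$-decisive and $R$ is $2$-decisive, so by symmetry we may assume $M(I_2)=X_1^1$.

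\textbf{Instance $I_3$}: Move $P$ to $u_1^1$. By Lemma~\ref{lem:move}, $M(I_3)\subseteq X_0\cup X_1^1$. Every group is now represented by $X_0$ or $X_1^2$, so $M(I_3)=X_0$.

Moving $P$ on to $s_0$ keeps the output $X_0$, again by Lemma~\ref{lem:move}. This contradicts the fact that $R$ is $2$-decisive.\qed
\end{proof}

\section{Conclusions and Future Work}

For two or more facilities with max-variant cost, we determined the optimal distortion of deterministic strategyproof distributed mechanisms over the trees with $\ell\ge3$ leaves, under all four objectives. For the two objectives that average over the groups, one facility gives unbounded distortion on every such tree, two give a bound linear in $\ell$, and further facilities leave the worst-case value unchanged.

Three questions remain. First, on a fixed tree with several branching vertices, our bounds for these two objectives leave a gap between the maximum degree and the number of leaves, and the exact value may depend on the edge lengths. Second, we do not know how much randomization helps on trees. Third, Lemma~\ref{lem:geo}(c) fails on a cycle, so networks with cycles call for a different approach.

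\end{document}
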